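# A short proof of the minimax ℓ_q risk formula in small ℓ_p balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Zhang (2012) on the minimax $\ell_q$ risk for a normal mean in small $\ell_p$ balls. The proof retains the uniformity in $0\le p\le q$, in bounded $q\ge1$ and in the radius. It also gives the asymptotic minimaxity of soft and hard thresholding whenever the ball contains a unit coordinate vector. The lower bound comes from deleting one nonzero coordinate at a time and involves no posterior distribution. The same argument treats small weak $\ell_p$ balls uniformly in $0<p\le q$, including $p=q$.

*Keywords and phrases:* minimax risk, sparse normal mean, threshold estimator, constrained risk inequality.

## 1. Introduction

Our subject is the estimation of a sparse vector observed in standard normal noise. Suppose the vector lies in a small $\ell_p$ ball and the loss is $\ell_q$, with $q\ge1$ and $p\le q$. To first order, each coordinate then costs the $q$-th power of its size, truncated at a threshold level, and the minimax risk is the largest total cost in the ball. The upper bound is a one-dimensional calculation. The difficulty is to show that no estimator does better.

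Donoho and Johnstone (1994) obtained the lower bound from a prior with independent coordinates, and Johnstone (1994) treated weak $\ell_p$ balls under the $\ell_2$ loss. These results need the number of spikes, or nonzero coordinates, to diverge. Zhang (2012) removed this restriction by permuting a fixed sparse vector at random. His proof combines a combinatorial bound on the second moment of a posterior probability, an analysis of the $\ell_q$ Bayes rule, and a division into three cases. That argument handles the smallest balls, and the theorem of Donoho and Johnstone is invoked for the others.

The simplest earlier route to such bounds that we know splits the coordinates into blocks and puts one spike in each. Johnstone (2019, Chapters 8 and 13) develops it for the $\ell_2$ loss. It is also used by Su and Candès (2016), by Guo, Weng and Maleki (2022) and, for variable selection, by Butucea et al. (2021). Blocks remove the combinatorics, but the one-spike problem remains. One must show that the likelihood at the true location is swamped by those at the other locations, by studying a sum or the extremes of many random variables, and then turn this into a bound on the loss.

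The proof below needs neither blocks nor a posterior. If one randomly placed spike is deleted, its position looks like any other empty position. An estimator with small maximum risk must therefore be close to zero there. Restoring the spike multiplies the likelihood by a controlled factor, as long as the observation at that position stays below a cutoff. Hence the estimator is still close to zero and misses the spike. This gives one finite-sample inequality, Proposition 1, and a single choice of its parameters yields the lower bound for all small $\ell_p$ balls.

The ingredients have precedents. Playing a small risk at one parameter against the risk at another is the idea of the constrained risk inequality of Brown and Low (1996), extended to general losses by Duchi and Ruan (2018). Changing one coordinate at a time goes back to Assouad (1983), and truncating a likelihood ratio is a standard device (Tsybakov, 2009, Chapter 2). The random placement and the convexity argument for the worst vector are taken from Zhang (2012), and our Lemma 1 is a variant of his Lemma 1. Our contribution is to let the maximum risk itself, spread over the empty positions, serve as the constraint. No result of these papers is used in the proofs.

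Section 2 contains the statements and Section 3 the proofs.

We write $\|\boldsymbol x\|_{p,n}=(n^{-1}\sum_i|x_i|^p)^{1/p}$ for $p>0$, and $\|\boldsymbol x\|_{0,n}$ for the fraction of nonzero coordinates. The coordinate vectors are $\boldsymbol e_1,\dots,\boldsymbol e_n$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. For a random variable $Y$, we put $\|Y\|_q=(E|Y|^q)^{1/q}$ and $E[Y;A]=E(Y1_A)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_+=x\vee0$. Functions on $\mathbb R$ act on vectors coordinatewise.

## 2. Minimax risk in small balls

Let $\boldsymbol X\sim N(\boldsymbol\theta,\boldsymbol I_n)$ and $q\ge1$. For a Borel estimator $\boldsymbol\delta$ and a class $\Theta\subset\mathbb R^n$, put

$$
R_{q,n}(\Theta,\boldsymbol\delta)=\sup_{\boldsymbol\theta\in\Theta}E_{\boldsymbol\theta}\|\boldsymbol\delta(\boldsymbol X)-\boldsymbol\theta\|_{q,n}^q,
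\qquad
\mathscr R_{q,n}(\Theta)=\inf_{\boldsymbol\delta}R_{q,n}(\Theta,\boldsymbol\delta).
$$

The soft and hard threshold estimators are $s_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ and $h_\lambda(x)=x1_{\{|x|>\lambda\}}$.

### 2.1. Strong ℓ_p balls

For $0\le p\le q$ and $0<C<1$, let $\Theta_{p,C,n}=\{\boldsymbol\theta:\|\boldsymbol\theta\|_{p,n}\le C\}$. Set $p'=p$ if $p>0$ and $p'=1$ if $p=0$. When $p=0$ we always assume $C\ge1/n$, since otherwise the ball is $\{\boldsymbol0\}$. For $\Theta=\Theta_{p,C,n}$, Zhang's approximation to the minimax risk is

$$
r_{q,n}(\Theta)=\max_{\boldsymbol\theta\in\Theta}\frac1n\sum_{i=1}^n(|\theta_i|\wedge\lambda_0)^q,
\qquad
\lambda_0=\begin{cases}\sqrt{2\log(1/C^p)},&p>0,\\ \sqrt{2\log(n/\lfloor nC\rfloor)},&p=0.\end{cases}
\tag{2.1}
$$

**Theorem 1** (Zhang, 2012). *Let $1\le q^*<\infty$ and $\eta_n\to0+$, and write $\Theta=\Theta_{p,C,n}$. As $n\to\infty$, uniformly over $1\le q\le q^*$, $0\le p\le q$ and $C^{p'}\le\eta_n$,*

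$$
\frac{\mathscr R_{q,n}(\Theta)}{r_{q,n}(\Theta)}\to1.\tag{2.2}
$$

*If in addition $C^{p'}\ge1/n$, then with $\lambda=\sqrt{2\log(1/C^{p'})}$,*

$$
\frac{\mathscr R_{q,n}(\Theta)}{R_{q,n}(\Theta,s_\lambda)}\to1,
\qquad
\frac{\mathscr R_{q,n}(\Theta)}{R_{q,n}(\Theta,h_{\lambda'})}\to1,\tag{2.3}
$$

*uniformly over these $(q,p,C)$ and over $\lambda+1\le\lambda'\le\lambda+\sqrt\lambda$.*

Zhang states the last assertion for $\lambda'=\lambda+\|Z\|_{2q}+(q+1)(\log\lambda)/\lambda$. This level lies in our range for large $n$, because $1\le\|Z\|_{2q}\le\|Z\|_{2q^*}$.

### 2.2. Weak ℓ_p balls

For $p>0$, let $\Theta^*_{p,C,n}$ be the set of vectors whose $j$-th largest absolute coordinate is at most $C(n/j)^{1/p}$ for every $j$. Define $r_{q,n}(\Theta^*_{p,C,n})$ by (2.1), so that

$$
r_{q,n}(\Theta^*_{p,C,n})=\frac1n\sum_{j=1}^n\big\{C(n/j)^{1/p}\wedge\lambda_0\big\}^q .
$$

**Theorem 2.** *Let $1\le q^*<\infty$ and $\eta_n\to0+$. For $\Theta=\Theta^*_{p,C,n}$, (2.2) holds uniformly over $1\le q\le q^*$, $0<p\le q$ and $C^p\le\eta_n$. So does (2.3) when also $C^p\ge1/n$, with $\lambda$ and $\lambda'$ as in Theorem 1.*

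Zhang (2012, Theorem 2) treats weak balls with $q-p$ bounded away from zero. He points out that letting $q-p\to0$ calls for more small spikes than his method covers. Small spikes cause no difficulty here, because each spike may have its own cutoff.

### 2.3. A risk bound from deleting one spike

Both lower bounds come from the following inequality.

**Proposition 1.** *Let $q\ge1$ and $1\le m\le n$. Suppose $\Theta\subset\mathbb R^n$ is closed under permuting coordinates and under replacing a coordinate by zero. Let $(a_1,\dots,a_m,0,\dots,0)\in\Theta$ with all $a_j\ge0$. Then, for all real $\tau_1,\dots,\tau_m$,*

$$
\mathscr R_{q,n}(\Theta)\ \ge\ \frac{\sum_{j=1}^m a_j^q\,\Phi(\tau_j-a_j)}{n\,(1+\kappa^{1/q})^q},
\qquad
\kappa=\frac{\sum_{j=1}^m e^{\tau_j^2/2}}{n-m+1}.
\tag{2.4}
$$

Thus, when $\kappa$ is small, each spike well below its cutoff $\tau_j$ contributes nearly its full cost $a_j^q/n$. There is no additive error term. For this reason the same bound serves for many large spikes and for a single tiny one.

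## 3. Proofs

**Proof of Proposition 1.** Fix an estimator with $R=R_{q,n}(\Theta,\boldsymbol\delta)<\infty$. Draw positions $J_1,\dots,J_m$ uniformly without replacement from $\{1,\dots,n\}$, independently of $\boldsymbol Z\sim N(\boldsymbol0,\boldsymbol I_n)$. Put

$$
\boldsymbol X=\sum_{j=1}^m a_j\boldsymbol e_{J_j}+\boldsymbol Z,
\qquad
\boldsymbol X^{(j)}=\boldsymbol X-a_j\boldsymbol e_{J_j},
\qquad
A_j=\{X_{J_j}\le\tau_j\}.
$$

Given the positions, $\boldsymbol X$ and $\boldsymbol X^{(j)}$ are normal with identity covariance and means in $\Theta$. In particular,

$$
\sum_{j=1}^mE|\delta_{J_j}(\boldsymbol X)-a_j|^q\le nR.\tag{3.1}
$$

Now condition only on $(J_l)_{l\ne j}$. Then $J_j$ is independent of $\boldsymbol X^{(j)}$ and uniform on the $n-m+1$ remaining positions. The mean of $\boldsymbol X^{(j)}$ vanishes at these positions, and the risks there add up to at most $nR$. Hence

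$$
E|\delta_{J_j}(\boldsymbol X^{(j)})|^q\le\frac{nR}{n-m+1}.
$$

Given all the positions, the ratio of the density of $\boldsymbol X$ to that of $\boldsymbol X^{(j)}$ at $\boldsymbol x$ is $\exp(a_jx_{J_j}-a_j^2/2)$. When $x_{J_j}\le\tau_j$, this is at most $\exp(a_j\tau_j-a_j^2/2)\le e^{\tau_j^2/2}$. Therefore

$$
\sum_{j=1}^mE\big[|\delta_{J_j}(\boldsymbol X)|^q;A_j\big]
\le\sum_{j=1}^me^{\tau_j^2/2}\,E|\delta_{J_j}(\boldsymbol X^{(j)})|^q
\le\kappa nR.\tag{3.2}
$$

Finally, $a_j1_{A_j}\le|\delta_{J_j}(\boldsymbol X)-a_j|+|\delta_{J_j}(\boldsymbol X)|1_{A_j}$. By (3.1), (3.2) and the triangle inequality for the norm $(\sum_jE|Y_j|^q)^{1/q}$,

$$
\Big\{\sum_{j=1}^ma_j^qP(A_j)\Big\}^{1/q}\le(nR)^{1/q}+(\kappa nR)^{1/q}.
$$

Since $P(A_j)=\Phi(\tau_j-a_j)$, this gives (2.4). □

The upper bounds rest on one scalar estimate.

**Lemma 1.** *Let $t=s_\lambda$, or $t=h_{\lambda'}$ with $\lambda+1\le\lambda'\le\lambda+\sqrt\lambda$. As $\lambda\to\infty$, uniformly in $\theta\in\mathbb R$, $1\le q\le q^*$ and $\lambda'$,*

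$$
E|t(\theta+Z)-\theta|^q\le(1+o(1))(|\theta|\wedge\lambda)^q+o(e^{-\lambda^2/2}).
$$

**Proof.** Let $D=t(\theta+Z)-\theta$. Since $|t(x)-x|\le\lambda+\sqrt\lambda$, we have $\|D\|_q\le\lambda+\sqrt\lambda+\|Z\|_q=(1+o(1))\lambda$. It remains to prove the bound with $|\theta|$ in place of $|\theta|\wedge\lambda$.

For soft thresholding, $D$ is the point of $[Z-\lambda,Z+\lambda]$ nearest to $-\theta$, so $|D|\le|\theta|\vee(|Z|-\lambda)_+$. Thus

$$
E|D|^q\le|\theta|^q+2\varphi(\lambda)\int_0^\infty x^qe^{-\lambda x}\,dx=|\theta|^q+o(e^{-\lambda^2/2}).
$$

For hard thresholding, $|D|>|\theta|$ only if $D=Z$, $|Z|>|\theta|$ and $|Z|+|\theta|>\lambda+1$. This forces $|Z|>\lambda/2$, and it forces $|Z|>\lambda+1/2$ when $|2\theta|\le1$. Thus, for every $\theta$,

$$
E|D|^q\le|\theta|^q+|2\theta|^qE\big[|Z|^q;|Z|>\lambda/2\big]+E\big[|Z|^q;|Z|>\lambda+1/2\big].
$$

Since $E[|Z|^q;|Z|>x]=O(x^qe^{-x^2/2})$ for $x\ge1$, the last two terms are $o(1)|\theta|^q$ and $o(e^{-\lambda^2/2})$. □

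**Proof of Theorem 1.** Put

$$
\epsilon=C^{p'}\vee\frac1n,\qquad
\lambda=\sqrt{2\log(1/\epsilon)},\qquad
k=\lceil n\epsilon\rceil\le2n\epsilon,\qquad
r=\max_{\boldsymbol\theta\in\Theta}\frac1n\sum_{i=1}^n(|\theta_i|\wedge\lambda)^q .
$$

This $\lambda$ agrees with the one in (2.3) when $C^{p'}\ge1/n$. Since $\epsilon\le\eta_n\vee n^{-1}$, we have $\lambda\to\infty$ uniformly. Every $o(1)$ below is bounded in terms of $\lambda$ and $q^*$ alone, which gives the asserted uniformity. We take $n$ so large that $\lambda>1$.

We may replace $r_{q,n}(\Theta)$ by $r$. For $p>0$ they are equal: either $\lambda=\lambda_0$, or $C^p<1/n$, in which case all $|\theta_i|<1$ and neither truncation has any effect. For $p=0$ their ratio is $(\lambda_0/\lambda)^q=1+o(1)$, because $\lambda^2\le\lambda_0^2\le\lambda^2+2\log2$.

*Upper bound.* If $C^{p'}<1/n$, the zero estimator has maximum risk $r$. Otherwise $\Theta$ contains a vector with $\lfloor n\epsilon\rfloor$ coordinates equal to one, so $r\ge\epsilon/2$. Averaging Lemma 1 over the coordinates then gives, for both threshold estimators,

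$$
R_{q,n}(\Theta,t)\le(1+o(1))r+o(\epsilon)=(1+o(1))r.\tag{3.3}
$$

*Lower bound.* We first check that $r=\|\boldsymbol c\|_{q,n}^q$ for some $\boldsymbol c\in\Theta\cap[0,\lambda]^n$ with $c_j=0$ for $j>k$. This is clear for $p=0$. For $p>0$, $nr$ is the maximum of the convex function $\sum_iu_i^{q/p}$ on the polytope

$$
\Big\{\boldsymbol u\in[0,\lambda^p]^n:\ \sum_iu_i\le nC^p\Big\}.
$$

The maximum is attained at a vertex, where all nonzero $u_i$ but at most one equal $\lambda^p\ge1$. The number of nonzero $u_i$ is therefore less than $n\epsilon+1$, hence at most $k$. Take $c_i=u_i^{1/p}$, arranged in decreasing order.

Let $\gamma=1-\lambda^{-1/2}$, and apply Proposition 1 with $m=k$, $a_j=\gamma c_j$ and $\tau_j=\lambda-1$. Then $\tau_j-a_j\ge\sqrt\lambda-1$ and

$$
\kappa=\frac{ke^{(\lambda-1)^2/2}}{n-k+1}\le\frac{2e^{1/2-\lambda}}{1-\epsilon}=o(1).
$$

Consequently,

$$
\mathscr R_{q,n}(\Theta)\ge\frac{\gamma^q\,\Phi(\sqrt\lambda-1)}{(1+\kappa^{1/q})^q}\,r=(1-o(1))r.
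$$

Together with the upper bound, this proves (2.2) and (2.3). □

**Proof of Theorem 2.** Define $\epsilon,\lambda,k,r$ and $\gamma$ as above, now with $\Theta=\Theta^*_{p,C,n}$. The weak ball contains the strong one, and all $|\theta_i|<1$ on it when $C^p<1/n$. So $r=r_{q,n}(\Theta)$, and the upper bound holds with the same proof.

Here $r=\|\boldsymbol c\|_{q,n}^q$ with $c_j=(nC^p/j)^{1/p}\wedge\lambda$. For $j\ge k$ we have $c_j=(nC^p/j)^{1/p}\le1$. Let $m=\lfloor n/\lambda\rfloor$. Since $\lambda\le\sqrt{2\log n}$, for large $n$ we have

$$
n/m\le2\lambda,\qquad m/k\ge1/(4\lambda\epsilon)>1 .
$$

Apply Proposition 1 with $a_j=\gamma c_j$ for $j\le m$. Take $\tau_j=\lambda-1$ for $j\le k$ and $\tau_j=\sqrt{\log\lambda}$ for $k<j\le m$. Then $\tau_j-a_j\ge\sqrt{\log\lambda}-1$ for all $j\le m$, and

$$
\kappa\le\frac{ke^{(\lambda-1)^2/2}+m\sqrt\lambda}{n-m+1}\le\frac{2e^{1/2-\lambda}+\lambda^{-1/2}}{1-1/\lambda}=o(1).
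$$

Hence $\mathscr R_{q,n}(\Theta)\ge(1-o(1))\,n^{-1}\sum_{j\le m}c_j^q$.

It remains to show that the omitted coordinates are negligible. Since $p\le q$, the sequence $jc_j^q$ is nonincreasing for $j\ge k$. Comparing each term with $mc_m^q/j$ gives

$$
\frac{\sum_{j=m+1}^nc_j^q}{\sum_{j=k}^mc_j^q}
\le\frac{\sum_{j=m+1}^n1/j}{\sum_{j=k}^m1/j}
\le\frac{\log(n/m)}{\log(m/k)}
\le\frac{\log(2\lambda)}{\lambda^2/2-\log(4\lambda)}=o(1).
$$

Thus $\mathscr R_{q,n}(\Theta)\ge(1-o(1))r$, uniformly over the stated range. □

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A.B. (2021). Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

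Donoho, D.L. and Johnstone, I.M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99** 277–303.

Duchi, J.C. and Ruan, F. (2018). A constrained risk inequality for general losses. arXiv:1804.08116.

Guo, Y., Weng, H. and Maleki, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

Johnstone, I.M. (1994). Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V* (S. Gupta and J. Berger, eds.) 303–326. Springer, New York.

Johnstone, I.M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44** 1038–1068.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

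Zhang, C.-H. (2012). Minimax $\ell_q$ risk in $\ell_p$ balls. In *Contemporary Developments in Bayesian Analysis and Statistical Decision Theory: A Festschrift for William E. Strawderman. IMS Collections* **8** 78–89.
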